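# Signaling Through Actions: The Suboptimality of Plant-Independent Graphs in Multi-Agent LQR

Claude

*Autonomous unpublished manuscript*

## Abstract

An action-dependent policy (ADP) lets each agent use the current inputs of some other agents. Liu, Jing and Wang showed that a fixed pair of sensing and action graphs represents almost every gain if and only if each agent receives as many scalar signals as a centralized controller. We determine what is lost below this threshold when the graphs are drawn at random, independently of the plant. We consider well-conditioned linear quadratic regulation (LQR) with many agents, noiseless links and unrestricted gains, and we measure the relative excess cost at the worst initial state. If a small fraction $\eta$ of the signals is removed, the best gap attainable for each plant with high probability is of order $\eta^2$. The lower bound covers all continuous nonlinear policies. State feedback can lose order $\eta$, even on a graph tailored to the plant. For $N$ agents with bounded-degree coupling, any fixed accuracy is attained with $O(N^{2-\alpha})$ links chosen without knowledge of the coupling graph, where $\alpha>0$ depends on the accuracy, degree and conditioning. Plant-independent state feedback needs order $N^2$ links at small accuracy. Both upper bounds rest on linear signaling, in which agents deviate slightly from their optimal actions in order to inform later agents.

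## 1 Introduction

The optimal gain of a multi-agent LQR problem is usually dense, so state feedback implements it only if every agent senses all the others. Liu, Jing and Wang [1] proposed letting agents also observe earlier inputs along an acyclic *action dependency graph* (ADG). They proved that the resulting policies represent almost every gain exactly when their *complementary sparsity condition II* holds.

This condition involves only the graphs, so the network can be built before the plant is known. However, it saves no signals over centralized control. The relationship between the suboptimality gap and the ADG when the condition fails was left open in [1, Section 5.3]. We therefore ask:

*How close to the centralized optimum can an ADP come on graphs that are fixed in advance and carry fewer signals than centralized control?*

The answer depends on the fact that the set of ADP gains is not closed. Its missing limit points, called *hole points* in [1], appear there as an obstacle to the convergence of gradient flow. They are also a means of communication. If an agent can predict a linear combination of its parents' optimal actions, then a small deviation in that combination delivers a message to it. We show that many such predictable combinations can be created at once, at small cost.

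### 1.1 Main contributions

All results assume bounded conditioning (Assumption 1), noiseless links and large $N$. The upper bounds hold for each plant with high probability over the graphs.

- **The sharp order of the gap:** For any ADG and set of partially sensing agents satisfying an in-degree condition, random sensing that falls short of condition II by a small fraction $\eta$ gives a gap $O(\eta^2)$ (Theorem 1). No sparsity, decay or genericity of the plant is needed. Every pair of graphs with this shortfall has gap $\Omega(\eta^2)$ on most plants of a Gaussian ensemble (Theorem 2). The optimal trade-off is thus $\Theta(\eta^2)$, against $\Omega(\eta)$ for state feedback (Theorem 3).

- **Subquadratic graphs for unknown sparse coupling:** Random graphs with $O(N^{2-\alpha})$ edges reach any fixed accuracy on bounded-degree plants, although they contain almost none of the coupling edges (Theorem 4). For optimal gains with $s$ nonzero blocks per row and column, the best exponent is $2-\Theta(1/s)$ (Theorems 4 and 5).

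### 1.2 Related work

- **Action-dependent policies:** Ding, Tang and Jing [2] give graph conditions for exact optimality with finite action sets, and [1] does so for LQR. The analysis in [1] gives no rate for the gap once its condition fails.

- **Near-optimal distributed LQR:** Truncating the optimal gain or closed-loop response to graph neighborhoods gives gaps that decay with the radius [3, 4, 5]. These results need a sparse or spatially decaying plant and a communication graph matched to it. In that setting they use far fewer links than we do. They do not cover arbitrary plants or graphs chosen independently of the coupling.

- **Signaling:** The use of actions as messages goes back to Witsenhausen [6]. Sandell and Athans [7] discuss nonlinear encoding of data in shared controls. Signaling through the plant is studied for stabilization in [8] and for LQG control in [9]. Our policies are linear and memoryless. One of our constructions adapts the clique covers of index coding [10].

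- **Random submatrices:** The scale $\eta$ is that of the least singular value of a nearly square random matrix [11]. For general distributions or frames, there are bounds on inverse traces [12], on favorable subsets [13] and on moments [14]. Lemma 2 treats typical subsets, starting from a Jensen argument as in [12]. Lemma 3 adapts the lower barrier of Batson, Spielman and Srivastava [15]. Lemma 4 uses the Borsuk–Ulam argument of [16].

### 1.3 Organization and notation

**Organization:** Section 2 formulates the problem. Section 3 treats arbitrary plants, Section 4 treats sparsely coupled plants, and Section 5 concludes. Proofs are in the appendix.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathcal V=\{1,\dots,N\}$. For a block vector $z$, $z_{\mathcal J}$ keeps the blocks in $\mathcal J$ and sets the others to zero. The $i$th block row of $K$ is $K_i$. An event holds *with overwhelming probability* if its probability is at least $1-e^{-cN}$ for all $N\ge N_0$. Here $c>0$ and $N_0$ depend only on the fixed parameters $n,\kappa,\tau,\eta$ introduced below.

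## 2 Preliminaries and problem formulation

### 2.1 Centralized multi-agent LQR

Each agent has a state in $\mathbb R^n$ and an input in $\mathbb R^m$, with $m\le n$. The dynamics and the cost of a policy $\pi$ are

$$x(t+1)=Ax(t)+Bu(t),\qquad J_\pi(x(0))=\sum_{t\ge0}x(t)^\top Qx(t)+u(t)^\top Ru(t),$$

where $B$ and $R$ are block diagonal. Let $P$ be the stabilizing solution of the algebraic Riccati equation (ARE). Put $H=R+B^\top PB$, so that the optimal gain is $K_*=H^{-1}B^\top PA$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q\succeq I$, $R\succeq I$, and $\|B\|,\|R\|,\|P\|\le\kappa$, where $\kappa\ge2$ is fixed.

Let $\mathcal P_\kappa$ be the class of these plants. The *gap* of a policy is

$$\operatorname{gap}(\pi)=\sup_{x\ne0}\frac{J_\pi(x)}{x^\top Px}-1 .$$

A linear policy has gap at most $\varepsilon$ exactly when its expected cost is within a factor $1+\varepsilon$ of optimal for every initial covariance $\Sigma$.

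**Lemma 1.** *For a plant in $\mathcal P_\kappa$:*

1. *Every policy satisfies $J_\pi(x)-x^\top Px\ge(u(0)+K_*x)^\top H(u(0)+K_*x)$.*
2. *If $\beta=(\kappa+\kappa^3)\|\tilde K-K_*\|^2\le1/2$, then $u=-\tilde Kx$ is stabilizing and has gap at most $2\beta$.*
3. *$\|K_*\|\le\sqrt\kappa$, $\|A-BK_*\|\le\sqrt\kappa$ and $\|Q\|\le\kappa$.*

*Proof.* See Appendix A. ∎

### 2.2 Action-dependent policies

An *architecture* $\mathcal G$ consists of a sensing graph and an ADG. Agent $i$ senses the states of a set $\mathcal S_i\ni i$ and observes the actions of its parents $\mathcal A_i\subseteq\{1,\dots,i-1\}$. Write $\mathcal C_i=\mathcal V\setminus\mathcal S_i$ and $d_i=|\mathcal A_i|$. As in [1], a linear ADP has the form

$$u_i=-\sum_{j\in\mathcal S_i}K_{ij}x_j+\sum_{j\in\mathcal A_i}L_{ij}u_j .$$

Let $\mathcal M$ be the set of the resulting gains $(I-L)^{-1}K$, and let $\operatorname{gap}(\mathcal G)$ be the infimum of their gaps.

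For lower bounds we allow *continuous ADPs*. In these, $u_i(0)$ is any continuous function of the states sensed and the actions observed by agent $i$ at time zero. Later inputs are unrestricted.

Define the *deficit* of an agent and the *load* of an architecture by

$$\eta_i=\frac{n|\mathcal C_i|-md_i}{nN},\qquad \operatorname{load}(\mathcal G)=\frac1{nN^2}\sum_i\big(n|\mathcal S_i|+md_i\big)=1-\frac1N\sum_i\eta_i .$$

Centralized state feedback has load one. Condition II says that $\eta_i\le0$ for all $i$, so it forces load at least one.

**Problem $\mathbf P$:** Determine the infimum $\varepsilon_N(\eta)$ of all $\varepsilon$ for which some distribution over architectures of load at most $1-\eta$ satisfies

$$\Pr[\operatorname{gap}(\mathcal G)\le\varepsilon]\ge\tfrac12\quad\text{for every plant in }\mathcal P_\kappa .$$

The gains may depend on the plant, but the graphs may not.

**Example 1:** Take four scalar agents whose first two optimal actions are $-x_1$ and $-(x_3+x_4)$. Agent 2 senses $x_1,x_2$ and observes $u_1$. The other agents sense everything. Then $K_*\notin\mathcal M$, because the optimal $u_1$ says nothing about $x_3+x_4$. However, the policy

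$$u_1=-x_1-\theta(x_3+x_4),\qquad u_2=(u_1+x_1)/\theta$$

gives agent 2 its optimal action, and its gain tends to $K_*$ as $\theta\to0$. Hence $\operatorname{gap}(\mathcal G)=0$. □

## 3 Suboptimality gap under different ADGs

### 3.1 Approximate policy representation

Fix an ADG and a set $F\subseteq\mathcal V$ of *followers*, which will sense only part of the state.

**Assumption 2.** For a fixed $\tau\in(0,1/2)$, every $i\in F$ satisfies

$$d_i\ge n\,|F\cap\{1,\dots,i-1\}|+\tau N,\qquad md_i\le(1-\tau)nN .$$

For example, with scalar agents and the complete ADG, all agents with $\tau N+1\le i\le(1-\tau)N$ may be followers.

In the *random sensing graph of deficit $\eta$*, agents outside $F$ sense everything. Each follower $i$ places each $j\ne i$ in $\mathcal C_i$ independently, with probability

$$p_i=\frac{md_i}{nN}+\eta .$$

Its deficit therefore concentrates at $\eta$.

**Theorem 1 (Quadratic upper bound).** *There are $C,\eta_0>0$, depending only on $n,\kappa,\tau$, with the following property. Let Assumption 2 hold, and draw the random sensing graph of deficit $\eta\in(0,\eta_0]$. For each plant in $\mathcal P_\kappa$, with overwhelming probability, $\mathcal M$ contains a stabilizing gain $\tilde K$ with*

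$$\|\tilde K-K_*\|\le C\eta,\qquad \operatorname{gap}(\tilde K)\le C\eta^2 .$$

*Proof.* See Appendix D. ∎

The proof uses two lemmas. The first finds combinations of parent actions that a follower can almost predict.

**Lemma 2.** *Let $0<\rho\le p\le1-\rho$ and $0<\eta\le\rho/2$. Let $X:U_0\to(\mathbb R^n)^M$ be any linear map with $\dim U_0\ge(p-\eta)nM$. Let $\mathcal C$ contain each of the $M$ blocks independently with probability $p$. With probability at least $1-\exp(-\rho^6\eta^6M/2048)$, there is a subspace of $U_0$ of dimension at least $\rho^3\eta^3nM/64$ on which*

$$\|(Xa)_{\mathcal C}\|\le\frac{6\eta}{\rho}\|Xa\| .$$

*Proof.* See Appendix B. ∎

A change of size $O(\eta)$ in the gain makes such a combination exactly predictable. The difficulty is to do this for order $N$ followers, without disturbing earlier ones and without accumulating errors. The second lemma allows this by revealing each sensing set in a suitable order.

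**Lemma 3.** *Let $Z\subseteq\mathbb R^{nN}$ be a subspace with $\dim Z\le w$, and let $0<w<b$. The agents of a set $\mathcal J_0$ are queried one at a time, and each query returns success or failure. There is a rule for choosing each query from the previous answers with the following property. Whenever the set $\mathcal B$ of successes has at least $b$ elements, the set $\mathcal J\subseteq\mathcal J_0$ of unqueried agents satisfies*

$$\|z_{\mathcal J}\|\le\frac{\sqrt{nN}}{\sqrt b-\sqrt w}\,\|z_{\mathcal B}\|\qquad\text{for all }z\in Z .$$

*Proof.* See Appendix C. ∎

### 3.2 Lower bounds for arbitrary architectures

For $\Xi\in\mathbb R^{mN\times nN}$ with $\|\Xi\|\le1$, consider the plant

$$B=I_N\otimes\begin{bmatrix}I_m\\0\end{bmatrix},\qquad A=B\Xi,\qquad R=I,\qquad Q=2I-\tfrac23\Xi^\top\Xi. \tag{1}$$

Substitution in the ARE gives $P=2I$, $H=3I$ and $K_*=\frac23\Xi$. The plant therefore lies in $\mathcal P_2$.

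**Lemma 4.** *Let $\eta_i>0$. Form the submatrix $\Xi^{(i)}$ of $\Xi$ from the rows of the agents in $\mathcal A_i$, one row of agent $i$, and the columns of the agents in $\mathcal C_i$. Every continuous ADP for (1) has gap at least $\frac23\sigma_{\min}(\Xi^{(i)})^2$.*

*Proof.* See Appendix E. ∎

The *Gaussian plant* is (1) with $\Xi=\Gamma/(3\sqrt{nN})$, where $\Gamma$ has independent standard normal entries. If this matrix has norm above one, we set $\Xi=0$.

**Theorem 2 (Quadratic lower bound).** *Fix $\eta>0$ and any architecture with $\max_i\eta_i\ge\eta$. With overwhelming probability over the Gaussian plant, every continuous ADP has gap at least $\eta^2/216$.*

*Proof.* See Appendix E. ∎

### 3.3 The optimal trade-off

**Theorem 3 (Solution of Problem $\mathbf P$).** *There are $C,\eta_0>0$, depending only on $n$ and $\kappa$, such that for each $\eta\in(0,\eta_0]$ and all sufficiently large $N$,*

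$$\frac{\eta^2}{216}\le\varepsilon_N(\eta)\le C\eta^2 .$$

*The upper bound uses an ADG with no directed path of two edges. In contrast, there is a plant in $\mathcal P_2$ on which every state feedback of load at most $1-\eta$ has gap at least $\eta/3$.*

*Proof.* See Appendix E. ∎

Thus a small tolerance $\varepsilon$ lets ADPs drop a fraction $\Theta(\sqrt\varepsilon)$ of the signals, while state feedback can drop only $O(\varepsilon)$ in the worst case.

**Remark 1.** Signaling is necessary for the quadratic rate. Suppose that the parents of agent $i$ use their optimal gains. The error in a row of agent $i$ is then at least the distance from that row to the span of the parents' rows, on the columns of $\mathcal C_i$. For $\Gamma$, the square of this distance is chi-squared with $\eta_inN$ degrees of freedom. By Lemma 1, such linear policies have gap of order at least $\eta_i$.

Theorem 3 concerns policies that perform well for every $\Sigma$. For a single known $\Sigma$, its upper bound still applies, but we can prove only a weaker lower bound.

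**Proposition 1.** *Let $\Sigma=I$, and fix $\eta>0$ and an architecture of load at most $1-\eta$. With overwhelming probability over the Gaussian plant, every gain in $\mathcal M$ has relative excess expected cost at least $m\eta^3/(1500n)$.*

*Proof.* See Appendix F. ∎

## 4 Near-optimal policy synthesis for sparsely coupled plants

The *coupling graph* joins $i\neq j$ if $A_{ij}$, $A_{ji}$ or $Q_{ij}$ is nonzero. A gain is *$s$-sparse* if each block row and block column has at most $s$ nonzero blocks. When the coupling graph has bounded degree, the load can tend to zero even though that graph is unknown.

For $p\in[1/N,1]$, put $w=\lceil pN\rceil$ and consider two architectures.

- **Layered:** Split the agents into consecutive layers of size $w$, with the last possibly smaller. The first layer senses everything. Each other agent observes the actions of the preceding layer.
- **Two-level:** The first $4w$ agents, called leaders, sense everything. Each other agent observes all leaders' actions.

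In both, every remaining agent senses each other state independently with probability $p$. Both have $O(pN^2)$ edges with high probability.

**Theorem 4 (Subquadratic architectures).** *Given $\varepsilon\in(0,1]$, $\kappa$ and $\Delta$, there is an integer $s$ such that the following hold for each plant in $\mathcal P_\kappa$ with coupling degree at most $\Delta$.*

1. *If $p\ge3s^2(\log N/N)^{1/(2s+1)}$, the layered architecture has $\operatorname{gap}(\mathcal G)\le\varepsilon$ with probability at least $1-4/N^2$.*
2. *For fixed $p\in(0,1/5)$, with probability tending to one uniformly over these plants, the two-level architecture admits a linear ADP with gap at most $\varepsilon$, $L^2=0$ and $\|L\|\le C(\kappa)/(p\sqrt\varepsilon)$.*

*Moreover, for any $s\ge1$ and any plant in $\mathcal P_\kappa$ whose optimal gain is $s$-sparse, statement 1 holds with $\operatorname{gap}(\mathcal G)=0$.*

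*Proof.* See Appendix G. ∎

**Theorem 5 (Limits of the saving).** *Fix $s\ge2$ and $\alpha>2/s$, and let $N\to\infty$ through multiples of $s$. There are $c=c(n,m,s)>0$ and a random plant in $\mathcal P_2$, with coupling degree $s-1$ and an $s$-sparse optimal gain, for which the following holds. On any architecture that is independent of the plant and has at most $N^{2-\alpha}$ edges, every continuous ADP has gap at least $c$, with probability tending to one. The same holds with an empty ADG and $o(N^2)$ sensing edges.*

*Proof.* See Appendix H. ∎

For $s$-sparse optimal gains, the exponent of the number of links needed for zero gap therefore lies between $2-2/s$ and $2-1/(2s+1)$.

**Remark 2.** As in [1], actions are transmitted exactly. Theorem 1 gives no bound on $L$, and the layered policy would amplify link noise at every layer. The second part of Theorem 4 shows that any fixed positive load can be reached with $\|(I-L)^{-1}\|$ bounded independently of $N$.

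## 5 Conclusion

For large, well-conditioned systems with noiseless links, the best plant-independent random architectures of load $1-\eta$ have gap $\Theta(\eta^2)$ when $\eta$ is small. For bounded-degree plants, subquadratically many links suffice for any fixed accuracy, without knowledge of the coupling graph. Both results use policies near hole points.

Three questions remain open. For a single known covariance, we have placed the worst-case exponent of $\eta$ only between two and three. We do not know whether the restriction on the number of followers in Assumption 2 is necessary. We also do not know whether policy gradient methods find these policies.

# Appendix

## A Proof of Lemma 1

Let $V(x)=x^\top Px$, and let $g(x,u)$ be the stage cost. The ARE gives

$$g(x,u)+V(Ax+Bu)-V(x)=(u+K_*x)^\top H(u+K_*x).$$

If the cost is finite, then $x(t)\to0$ because $Q\succeq I$. Summing over $t$ proves statement 1.

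For $u=-\tilde Kx$, the right side is at most $\beta\|x\|^2\le\beta g(x,u)$. Hence $(1-\beta)\sum_tg\le V(x(0))$, which proves statement 2.

Statement 3 follows from $P=Q+K_*^\top RK_*+(A-BK_*)^\top P(A-BK_*)$ and $I\preceq P\preceq\kappa I$. ∎

## B Proof of Lemma 2

Put $D=nM$, and restrict $X$ to a subspace of dimension $d=\lceil(p-\eta)D\rceil\le D$. By polar decomposition, $X$ is an isometry composed with a linear map of $\mathbb R^d$ into itself. Preimages under the latter map do not lose dimension. We may therefore assume that the blocks of $X$ satisfy $\sum_jX_j^\top X_j=I_d$.

Let $\xi_j$ indicate $j\in\mathcal C$, and put $\lambda=\eta^2$ and $z=32\eta^2/\rho^2$. Define

$$S=\sum_j\xi_jX_j^\top X_j,\qquad S_j=S-\xi_jX_j^\top X_j,$$

$$G=(S+\lambda I)^{-1},\qquad G_j=(S_j+\lambda I)^{-1},\qquad \Theta_j=X_jG_jX_j^\top .$$

Let $\nu$ be the expected number of eigenvalues of $S$ in $[0,z]$, and let $\gamma=\mathbb E\operatorname{tr}G/D$.

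The matrix $S_j$ is independent of $\xi_j$ and equals $S$ when $\xi_j=0$. Thus, for every bounded function $f\ge0$,

$$\sum_j\mathbb E\operatorname{tr}\big(X_jf(S_j)X_j^\top\big)=\frac1{1-p}\sum_j\mathbb E\,(1-\xi_j)\operatorname{tr}\big(X_jf(S)X_j^\top\big)\le\frac{\mathbb E\operatorname{tr}f(S)}\rho. \tag{2}$$

When $\xi_j=1$, the Woodbury identity gives

$$X_jG=(I+\Theta_j)^{-1}X_jG_j. \tag{3}$$

**Step 1: The resolvent has large trace.** Put $\omega=p\sum_j\mathbb E\operatorname{tr}(I+\Theta_j)^{-1}$. By (3), $\mathbb E\operatorname{tr}(SG)=pD-\omega$. Since also $\operatorname{tr}(SG)=d-\lambda\operatorname{tr}G$, we have

$$\omega\le D(\eta+\lambda\gamma). \tag{4}$$

By (2), the mean eigenvalue of the matrices $\Theta_j$ is at most $\gamma/\rho$. Jensen's inequality then gives $\omega\ge pD/(1+\gamma/\rho)$. Hence

$$(\eta+\eta^2\gamma)(1+\gamma/\rho)\ge\rho .$$

If $\gamma\le\rho^2/(4\eta)$, the left side would be at most $\frac54(\eta+\rho/4)<\rho$. Therefore

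$$\gamma>\rho^2/(4\eta). \tag{5}$$

**Step 2: Many eigenvalues are small.** By (3),

$$\mathbb E\operatorname{tr}(SG^2)=p\sum_j\mathbb E\operatorname{tr}\big[(I+\Theta_j)^{-1}X_jG_j^2X_j^\top(I+\Theta_j)^{-1}\big].$$

We have $G_j^2\preceq G_j/z+\lambda^{-2}\mathbf 1_{[0,z]}(S_j)$ and $\Theta_j(I+\Theta_j)^{-2}\preceq(I+\Theta_j)^{-1}$. With (2), these give

$$\mathbb E\operatorname{tr}(SG^2)\le\frac\omega z+\frac\nu{\rho\lambda^2}.$$

Every eigenvalue $\sigma>z$ satisfies $\sigma/(\sigma+\lambda)\ge1/2$, so the left side is at least $(D\gamma-\nu/\lambda)/2$. By (4) and (5), $\omega/z\le D\gamma/4$. It follows that $D\gamma/4\le2\nu/(\rho\eta^4)$, and so $\nu\ge\rho^3\eta^3D/32$.

**Step 3: Concentration.** Changing one $\xi_j$ changes $S$ by a matrix of rank at most $n$, and so changes the eigenvalue count by at most $n$. By McDiarmid's inequality, the count is below $\nu/2$ with probability at most $\exp(-\nu^2/(2Mn^2))$. The spectral subspace of $S$ for $[0,z]$ has the required property, since $\sqrt z\le6\eta/\rho$. ∎

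## C Proof of Lemma 3

Put $D=nN$. Let $v_1,\dots,v_D$ be the projections of the standard basis vectors onto $Z$. For $\epsilon>0$, define operators on $Z$ by

$$S=\epsilon I+\sum_{\text{coordinates of }\mathcal B}vv^\top,\qquad T=\sum_{\text{coordinates of }\mathcal J}vv^\top .$$

Let $\mu_k\ge0$ be the eigenvalues of $S^{-1}T$. When $S-\ell T\succ0$, put

$$\varphi(\ell)=\operatorname{tr}\big(T(S-\ell T)^{-1}\big)=\sum_k\frac{\mu_k}{1-\ell\mu_k}.$$

Increasing $S$ or decreasing $T$ cannot increase any $\mu_k$. It therefore preserves $S-\ell T\succ0$ and does not increase $\varphi(\ell)$, for either sign of $\ell$.

Set $\Phi=D\sqrt w/(\sqrt b-\sqrt w)$ and $\delta=1/(D+\Phi)$. We maintain

$$S-\ell T\succ0,\qquad\varphi(\ell)\le\Phi,\qquad\text{where }\ell=-w/\Phi+\delta|\mathcal B|. \tag{6}$$

Initially $\ell<0$ and each term of $\varphi(\ell)$ is at most $\Phi/w$, so (6) holds.

Suppose that (6) holds. If $T=0$, any query preserves it. Otherwise, let $x_k=\mu_k/(1-\ell\mu_k)$. Since $\delta x_k\le\delta\Phi<1$, the matrix $G=(S-(\ell+\delta)T)^{-1}$ is positive definite. The terms of $\varphi(\ell+\delta)$ are $y_k=x_k/(1-\delta x_k)$.

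Put $h=\sum_k(y_k-x_k)=\delta\sum_kx_ky_k$. By Cauchy–Schwarz,

$$\sum_ky_k^2=\frac h\delta+\delta\sum_kx_ky_k^2\ge\frac h\delta+\frac{h^2}{\delta\sum_kx_k}\ge h\Big(\frac1\delta+h\Big)\ge h\Big(D+\sum_ky_k\Big).$$

Summing over the unqueried coordinates gives $\sum v^\top GTGv=\sum_ky_k^2$ and $\sum(1+v^\top Gv)\le D+\sum_ky_k$. Hence one of them satisfies

$$\frac{v^\top GTGv}{1+v^\top Gv}\ge h .$$

Query the agent that owns this coordinate. A failure only decreases $T$. A success also adds at least $vv^\top$ to $S$, which lowers $\varphi(\ell+\delta)$ by at least $h$, by the Sherman–Morrison formula. In both cases (6) is preserved.

After $b$ or more successes, $\ell\ge(\sqrt b-\sqrt w)^2/D$ and $\ell\|z_{\mathcal J}\|^2\le\|z_{\mathcal B}\|^2+\epsilon\|z\|^2$. There are finitely many query rules, so one rule works along a sequence $\epsilon\to0$. That rule proves the lemma. ∎

## D Proof of Theorem 1

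By Lemma 1 and the invariance of $\mathcal M$ under scaling, it suffices to approximate a given $K$ with $\|K\|\le1$ to within $C\eta$. Below, $C$ and $\Lambda$ depend only on $n$ and $\tau$.

Put $\rho=\tau/(2n)$, and assume that $\eta\le\rho^2/12$. Let $f_i$ be the number of followers before $i$. Assumption 2 gives

$$\rho\le p_i\le1-\rho,\qquad mf_i\le(p_i-2\rho)N. \tag{7}$$

We process the followers in order, in consecutive batches of size $\lfloor\rho^2N/(4m)\rfloor$. Starting from $Y=K$, we maintain a matrix $Y$ with $\|Y\|\le2$. For each processed follower $l$, we also keep a matrix $a_l\in\mathbb R^{m\times mN}$, supported on the column blocks in $\mathcal A_l$, such that:

- (a) the stack $\mathbf a$ of the matrices $a_l$ has full row rank;
- (b) $a_lY$ vanishes on the column blocks in $\mathcal C_l$.

These objects depend only on the sensing sets of processed followers. Let $i$ be the next follower, let $p=p_i$, and let $W$ be the row space of $\mathbf a$.

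**Step 1: A generic perturbation.** Call a set $\mathcal C\subseteq\mathcal V$ *good* if

$$n\Big|\mathcal C\setminus\bigcap_{l\in I}\mathcal C_l\Big|\ge m|I|$$

for every nonempty set $I$ of processed followers. By Hall's theorem, a generic matrix with the zero pattern in (b) has full row rank on the columns of every good set. By (a), any small change of $\mathbf aY$ is produced by a small change of $Y$.

We may therefore change $Y$ by at most $\eta/N$, preserving (b), so that $\mathbf aY$ has full row rank on every good set. We do this before looking at $\mathcal C_i$.

With overwhelming probability, every $\mathcal C_i$ is good at its turn. To see this, put $\zeta=\rho^2/2$. Hoeffding's inequality gives $|\mathcal C_i|\ge(p_i-\rho)N$ and $|\mathcal C_i\setminus\mathcal C_l|\ge\zeta N$ for all distinct followers. The second bound handles $|I|\le\zeta N$.

The probability that some $\zeta N$ followers all miss a common set of $\zeta N$ agents is at most $4^N(1-\rho)^{\zeta^2N^2}$. Outside this event, every larger $I$ satisfies

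$$\Big|\mathcal C_i\setminus\bigcap_{l\in I}\mathcal C_l\Big|\ge(p_i-\rho-\zeta)N\ge mf_i\ge m|I|,$$

by (7).

**Step 2: Revealing part of $\mathcal C_i$.** Let $Z_1=Y^\top W$. Let $Z_2$ be the span of the rows of the corrections made earlier in the current batch. These corrections are defined in Step 4 and have rank at most $m$. Thus $\dim Z_1\le(p-2\rho)N$ and $\dim Z_2\le\rho^2N/4$.

Query $e_1=\lfloor(1-\rho)N\rfloor$ agents of $\mathcal V\setminus\{i\}$ by the rule of Lemma 3 for $Z_1$, counting membership in $\mathcal C_i$ as success. Then query $e_2=\lfloor\rho N/2\rfloor$ further agents by the rule for $Z_2$, counting membership in $\mathcal S_i$ as success.

Let $\mathcal B_1$ and $\mathcal B_2$ be the sets of all queried agents in $\mathcal C_i$ and $\mathcal S_i$, respectively. Let $\mathcal J$ be the set of unqueried agents other than $i$. For large $N$, its size $M$ is at least $\rho N/3$.

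The answers are independent Bernoulli variables. With overwhelming probability, the two phases have at least $(p-3\rho/2)N$ and $\rho^2N/3$ successes, and

$$|\mathcal B_1|\le p(e_1+e_2)+\eta N .$$

In each phase, the number of successes exceeds the dimension bound by a fixed multiple of $N$. Lemma 3 therefore gives

$$\|z_{\mathcal J}\|\le\Lambda\|z_{\mathcal B_k}\|\qquad(z\in Z_k,\ k=1,2). \tag{8}$$

**Step 3: New predictable combinations.** Let $U_0$ consist of the vectors $a\in\mathbb R^{mN}$ that are supported on $\mathcal A_i$ and satisfy $(Y^\top a)_{\mathcal B_1}=0$. Then

$$\dim U_0\ge md_i-n|\mathcal B_1|\ge n(pM-2\eta N)\ge(p-6\eta/\rho)nM .$$

Given everything revealed so far, the agents of $\mathcal J$ belong to $\mathcal C_i$ independently with probability $p$. Apply Lemma 2 to $a\mapsto(Y^\top a)_{\mathcal J}$, with $6\eta/\rho$ in place of $\eta$. With overwhelming probability, we obtain an $m$-dimensional subspace $U\subseteq U_0$ on which

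$$r(a):=(Y^\top a)_{\mathcal C_i}\quad\text{satisfies}\quad\|r(a)\|\le C\eta\|(Y^\top a)_{\mathcal J}\| .$$

Note that $r(a)$ is supported on $\mathcal J$.

Write $a=a'+a''$ with $a'\in W$ and $a''\perp W$. Since $(Y^\top a')_{\mathcal B_1}=-(Y^\top a'')_{\mathcal B_1}$, inequality (8) gives $\|(Y^\top a)_{\mathcal J}\|\le2(1+\Lambda)\|a''\|$. Hence

$$\|r(a)\|\le C\eta\|a''\|\qquad(a\in U). \tag{9}$$

If $a''=0$, then $a\in W$ and $Y^\top a$ vanishes on the good set $\mathcal C_i$. Step 1 then forces $a=0$. Thus $a\mapsto a''$ maps $U$ bijectively onto a subspace $U''\perp W$. Take a basis of $U$ as the rows of $a_i$. This preserves (a).

**Step 4: An orthogonal correction.** By (8), the functional $z_{\mathcal B_2}\mapsto-\langle r(a),z\rangle$ is well defined on $\{z_{\mathcal B_2}:z\in Z_2\}$ and has norm at most $\Lambda\|r(a)\|$. Let $r'(a)$ be its representing vector in that space. It is linear in $a$ and supported on $\mathcal B_2\subseteq\mathcal S_i$. Moreover, $r(a)+r'(a)\perp Z_2$.

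Define $E$ by $E^\top a''=r(a)+r'(a)$ for $a\in U$, and by $E^\top=0$ on $(U'')^\perp$. By (9), $\|E\|\le C\eta$. Replace $Y$ by $Y-E$. Since $E^\top$ vanishes on $W$, property (b) persists for earlier followers. It now holds for $i$ as well.

The column spaces of different corrections are orthogonal. Within a batch, their row spaces are also orthogonal, so their sum has norm at most $C\eta$. The number of batches is bounded in terms of $n$ and $\tau$. Including the changes in Step 1, we obtain $\|Y-K\|\le C\eta$ at every stage. For small $\eta_0$, this preserves $\|Y\|\le2$. A union bound over the followers completes the induction.

**Step 5: Signaling.** Let $\Pi$ select the followers' block rows. For small $\theta\ne0$, the matrix $\mathbf a_\theta=\mathbf a-\theta\Pi$ has full row rank. Using its pseudoinverse, put

$$\tilde K=Y+\theta\,\mathbf a_\theta^{+}\,\Pi Y .$$

Then $\mathbf a_\theta\tilde K=\mathbf aY$, and $\tilde K\to Y$ as $\theta\to0$.

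Set $L_i=a_i/\theta$ for $i\in F$, and $L_i=0$ otherwise. For $i\in F$, the $i$th block row of $(I-L)\tilde K$ is $-a_iY/\theta$, which vanishes on $\mathcal C_i$. The other agents sense everything. Hence $\tilde K\in\mathcal M$, and a sufficiently small $\theta$ proves the theorem. ∎

## E Proofs of Lemma 4, Theorem 2 and Theorem 3

*Proof of Lemma 4.* Put $d=md_i$. We may assume that $\Xi^{(i)}$ has rank $d+1$. Regard the unit sphere of its row space as a set of initial states that vanish on $\mathcal S_i$.

The parents' initial actions define a continuous map from this $d$-sphere to $\mathbb R^d$. By the Borsuk–Ulam theorem, they agree at some pair $\pm x$. Agent $i$ then has the same information at both states, and so takes the same action.

On the selected rows, the two errors $u(0)+K_*x(0)$ differ by $\frac43\Xi^{(i)}x$. One of them therefore has norm at least $\frac23\sigma_{\min}(\Xi^{(i)})$. Apply Lemma 1 with $H=3I$ and $P=2I$. ∎

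*Proof of Theorem 2.* For a $k\times l$ standard Gaussian matrix with $k\le l$, each of the bounds

$$\sigma_{\min}\ge\sqrt l-\sqrt k-t,\qquad\sigma_{\max}\le\sqrt l+\sqrt k+t$$

fails with probability at most $e^{-t^2/2}$ [17, Theorem II.13]. In particular, $\|\Gamma\|\le3\sqrt{nN}$ with overwhelming probability.

Choose $i$ with $\eta_i\ge\eta$. Then

$$\sqrt{n|\mathcal C_i|}-\sqrt{md_i+1}\ge\eta\sqrt{nN}/2-1 .$$

Taking $t=\eta\sqrt{nN}/8$ gives $\sigma_{\min}(\Xi^{(i)})\ge\eta/12$ with overwhelming probability. Lemma 4 completes the proof. ∎

*Proof of Theorem 3.* Load at most $1-\eta$ implies $\max_i\eta_i\ge\eta$. Averaging Theorem 2 over any distribution of architectures yields a plant with $\Pr[\operatorname{gap}(\mathcal G)<\eta^2/216]<1/2$. This proves the lower bound.

For the upper bound, let the last $\lfloor N/(5n)\rfloor$ agents be followers. Each observes the actions of the first $\lfloor N/2\rfloor$ agents, and there are no other action edges. Assumption 2 holds with $\tau=1/4$ for large $N$.

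Apply Theorem 1 with deficit $12n\eta$. With overwhelming probability, every follower has $\eta_i\ge6n\eta$, so the load is at most $1-\eta$. This event does not involve the plant, and conditioning on it gives the required distribution.

For state feedback, take a Sylvester–Hadamard matrix of order $h\in[nN,2nN)$. Let $\Xi$ be an $mN\times nN$ submatrix divided by $\sqrt h$. Some agent misses at least $\eta N$ others and has no parents. Lemma 4 gives a gap of at least $\frac23\eta nN/h\ge\eta/3$. ∎

## F Proof of Proposition 1

**Step 1: Dimension and degree.** Put $D=mnN^2$, and let $\mathcal X\subseteq\mathbb C^D$ be the Zariski closure of $\mathcal M$. It is irreducible, because $\mathcal M$ is a polynomial image of a vector space.

Let $r_i\le md_i$ be the generic rank on $\mathcal X$ of the submatrix with row blocks $\mathcal A_i$ and column blocks $\mathcal C_i$. Select an $r_i\times r_i$ minor of it that does not vanish identically on $\mathcal X$.

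For each row of agent $i$, require that this row and the $r_i$ selected rows have rank at most $r_i$ on $\mathcal C_i$. This condition defines a determinantal variety containing $\mathcal X$. It has codimension $k_i=n|\mathcal C_i|-r_i$ and degree $\binom{n|\mathcal C_i|}{k_i}$.

Where all selected minors are nonzero, these conditions imply representability over $\mathbb C$. They also determine $k_i$ entries of each row of agent $i$ from earlier rows and its remaining entries. Hence $\mathcal X$ is a component of the intersection, of codimension $k=m\sum_ik_i\ge\eta D$.

The degrees of the components of an intersection sum to at most the product of the degrees [18]. Thus

$$\deg\mathcal X\le\binom Dk\le(e/\eta)^k .$$

Let $h(\ell)$ be the dimension of the space of polynomial functions of degree at most $\ell$ on $\mathcal M$. Chardin's bound for irreducible varieties [19] states that

$$h(\ell)\le\deg\mathcal X\binom{\ell+D-k}{D-k}.$$

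**Step 2: Distance from a Gaussian point.** We use a real analogue of the dimension count in [20]. For $\sigma>0$, the Hermite expansion of the Gaussian kernel [21, Section 4.3.1] is

$$e^{-\|x-y\|^2/(2\sigma^2)}=\sum_{\alpha}\lambda_\alpha\phi_\alpha(x)\phi_\alpha(y),\qquad\lambda_\alpha=(1-q)^Dq^{|\alpha|},$$

where $q\in(0,1)$ solves $(1-q)^2=\sigma^2q$. The $\phi_\alpha$ are orthonormal for the standard Gaussian measure. Those with $|\alpha|\le\ell$ span the polynomials of degree at most $\ell$, multiplied by one fixed positive function.

Put $\psi(x)=(\sqrt{\lambda_\alpha}\phi_\alpha(x))_\alpha$, which is a unit vector. Let $\Pi$ project onto the closed span of $\psi(\mathcal M)$. Polynomials vanishing on $\mathcal M$ give vectors in $\ker\Pi$, so $\sum_{|\alpha|\le\ell}\Pi_{\alpha\alpha}\le h(\ell)$. With distances in the Frobenius norm,

$$\mathbb E\,e^{-\operatorname{dist}(\Gamma,\mathcal M)^2/\sigma^2}\le\mathbb E\|\Pi\psi(\Gamma)\|^2=\sum_\alpha\lambda_\alpha\Pi_{\alpha\alpha}\le(1-q)^{D+1}\sum_{\ell\ge0}q^\ell h(\ell)\le(e\sigma/\eta)^k .$$

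Take $\sigma=\eta/e^2$. By Markov's inequality, $\operatorname{dist}(\Gamma,\mathcal M)^2\ge\eta^3D/(2e^4)$ except with probability at most $e^{-k/2}$.

The set $\mathcal M$ is a cone, and $K_*=2\Gamma/(9\sqrt{nN})$ with overwhelming probability. By Lemma 1, the excess expected cost is at least $3\operatorname{dist}(K_*,\mathcal M)^2$. The optimal cost is $2nN$. Their ratio is at least $m\eta^3/(27e^4n)\ge m\eta^3/(1500n)$. ∎

## G Proof of Theorem 4

**Step 1: Sparse approximation.** This step is standard, and we include it to show that no growth condition on the graph is needed. Let $P_t$ be the Riccati iterates from $P_0=0$, so that $P_t\preceq P$. Use $g$ and $V$ from Appendix A. If $P_t\succeq(1-\beta)P$ with $\beta\in[0,1]$, then, as in [22],

$$x^\top P_{t+1}x\ge\min_u\big\{\beta g+(1-\beta)\big(g+V(Ax+Bu)\big)\big\}\ge(1-\beta+\beta/\kappa)V(x).$$

Hence $\|P-P_t\|\le\kappa(1-1/\kappa)^t$.

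By Lemma 1, all matrices in the iteration are bounded in terms of $\kappa$. The inverted matrices have spectra in $[1,\kappa+\kappa^3]$. Stop the iteration after finitely many steps and truncate the Neumann series of each inverse. This approximates $K_*$ by a polynomial in $A,A^\top,B,B^\top,Q,R$, whose degree depends only on $\kappa$ and the desired accuracy.

The blocks of this polynomial vanish beyond a graph distance equal to its degree. So, for some $s=s(\varepsilon,\kappa,\Delta)$, there is an $s$-sparse $K$ with

$$\|K-K_*\|\le\varepsilon':=\sqrt{\varepsilon/(8\kappa+8\kappa^3)} .$$

By Lemma 1, it remains to find a gain in $\mathcal M$ within $\varepsilon'$ of $K$.

**Step 2: Compatible pairs.** Let $T_i\subseteq\mathcal V$ be the support of $K_i$. Call $i$ and $j$ *compatible* if $T_j\subseteq\mathcal S_i$ and $T_i\subseteq\mathcal S_j$.

Each support meets at most $s(s-1)$ others. We can therefore color the agents with $s^2$ colors so that agents of the same color have disjoint supports. Couple each $\mathcal S_i$ to contain $s^2$ independent random sets of density $p/s^2$, one for each color.

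Consider the event that $T_j$ lies in the set of agent $i$ for the color of $j$. For different ordered pairs $(i,j)$, these events use disjoint random choices. Hence the compatibility graph contains a random graph with independent edges of probability $\varrho=(p/s^2)^{2s}$.

**Step 3: The layered architecture.** The assumption on $p$ gives $\varrho w\ge10\log N$. By Hall's theorem, two layers of size $w$ lack a compatible perfect matching with probability at most

$$\sum_{k=1}^w\binom wk\binom w{k-1}(1-\varrho)^{k(w-k+1)}\le2\sum_{k\ge1}\big(w^2e^{-\varrho w/2}\big)^k\le4N^{-3}.$$

The same bound applies to matching a smaller last layer into its predecessor. With probability at least $1-4/N^2$, the agents therefore split into chains of compatible neighbors that start in the first layer.

Let $i^+$ and $i^-$ be the successor and predecessor of $i$ in its chain, with $K_{i^+}=0$ at the end. Assign the actions

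$$u_i=-K_ix-\theta K_{i^+}x .$$

The first layer computes these directly. Every later agent uses

$$u_i=\theta^{-1}(u_{i^-}+K_{i^-}x)-\theta K_{i^+}x,$$

which involves only an observed action and sensed states. The resulting gain is within $\theta\|K\|$ of $K$. Letting $\theta\downarrow0$ proves statement 1. Taking $K=K_*$ proves the last assertion of the theorem.

**Step 4: The two-level architecture.** Now $p$ and $\varrho$ are fixed. Put $r=\lceil1/p\rceil$. A *group* is a leader together with $r$ nonleaders, all pairwise compatible.

Any $w$ leaders and $w$ nonleaders contain $\Omega(N^2)$ candidate groups that share no pair, by greedy packing. The probability that none of these is a group is $e^{-\Omega(N^2)}$. There are at most $4^N$ choices of the two sets, so with probability tending to one every choice contains a group.

Remove disjoint groups, using the first $2w$ leaders, until fewer than $w$ nonleaders remain. At most $N/r\le w$ leaders are used, so the process does not stop early. Assign the remaining nonleaders, one at a time, to distinct compatible leaders among the other $2w$. These choices use fresh edges and fail with probability at most $N(1-\varrho)^w$.

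A leader $j$ with assigned set $F_j$ plays

$$u_j=-K_jx-\theta\sum_{l\in F_j}K_lx .$$

Each $i\in F_j$ senses all the states needed for the terms other than $K_ix$. It recovers that term from $u_j$ and plays $-K_ix$. The gain is within $\theta\sqrt r\,\|K\|$ of $K$. Moreover, $L^2=0$ and $\|L\|\le\sqrt r/\theta$. The choice $\theta=\varepsilon'/(\sqrt r(\sqrt\kappa+1))$ proves statement 2. ∎

## H Proof of Theorem 5

Fix an $ms\times ns$ matrix $\Xi_0$ with $\|\Xi_0\|\le1$ whose square submatrices are all nonsingular, such as a scaled Cauchy matrix. Partition the agents uniformly at random into cells of size $s$. Let $\Xi$ equal $\Xi_0$ within each cell and zero between cells, and use the plant (1). It has the stated degree and sparsity.

An architecture with at most $N^{2-\alpha}$ edges has an agent $i$ for which $T=\mathcal S_i\cup\mathcal A_i$ has at most $N^{1-\alpha}$ elements. For large $N$, this agent has $\eta_i>0$. The probability that some cell has more than $s/2$ members in $T$ is at most $2^sN^{1-\alpha s/2}$, which tends to zero.

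Outside this event, each cell contributes at most $ms/2$ rows and at least $ns/2$ columns to $\Xi^{(i)}$. Up to permutations and zero columns, $\Xi^{(i)}$ is then a direct sum of submatrices of $\Xi_0$ with full row rank. There are finitely many such submatrices, so $\sigma_{\min}(\Xi^{(i)})$ is bounded below by a positive constant depending only on $n,m,s$. Lemma 4 gives the first assertion.

With an empty ADG and $o(N^2)$ sensing edges, some agent senses $o(N)$ others. With probability tending to one, it misses a member of its own cell. Every entry of $\Xi_0$ is nonzero, so Lemma 4 applies again. ∎
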